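# Thresholding Bandit Problem with Duels and Pulls from an Arbitrary Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thresholding Bandit Problem with Dueling Choices (TBP-DC) asks which of $K$ arms have mean reward above a threshold, using expensive pulls and cheap duels. Known savings in pulls assume that the crowd's aggregate comparisons agree with its mean rewards. We require only that each worker's comparisons agree with her own rewards. The answer then depends on the number $q$ of questions that one worker answers. Suppose that all but $\varepsilon K$ of the arms at distance at least $\Delta$ from the threshold must be classified correctly. For $q=1$ and $\Delta\le 1/4$, duels are useless in the worst case. For every fixed $q\ge2$ and small $\Delta$, the minimax number of pulls is
$$\tilde\Theta\Big(\min\Big\{K\Delta^{-2},\ \varepsilon^{-1}\Delta^{-4-1/\lfloor q/2\rfloor}\Big\}\Big),$$
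which stays bounded as $K\to\infty$. Our Fit-Audit (FA) algorithm attains the second term with $\tilde O(\Delta^{-6})$ duels per arm for large $K$, and this is also optimal. For every $q$, we also find the exact Massart margin at which error-free classification drops from $\Omega(K)$ pulls to $O(\log^2K)$.

## 1 Introduction

In the Thresholding Bandit Problem (TBP; Locatelli et al., 2016), a learner must decide which of $K$ arms have mean reward $\mu_i$ at least $\tau$. A central application is crowdsourced classification, where $\mu_i$ is the fraction of workers who would label item $i$ positive. Labels are costly, and every item needs several. Xu et al. (2020) therefore introduced TBP with Dueling Choices (TBP-DC), in which a random worker can also be asked to compare two items. On favorable instances, their Rank-Search (RS) algorithm reduces the number of pulls from $\Omega(K)$ to $O(\log^2K)$.

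This saving rests on an assumption about the crowd as a whole: every positive arm must have a higher Borda score than every negative arm. Workers who are each perfectly consistent can violate it. Duels count how many workers prefer an item, while mean rewards also reflect how strongly they prefer it. A minority with strong views can thus make the Borda order the opposite of the order by mean reward (Example 1).

We ask whether duels save pulls when nothing is assumed about agreement between workers. Each worker has her own ranking and her own rewards, consistent with each other, and the distribution of workers is arbitrary. There are no features and no link function.

If every worker answers a single question, duels can carry no information at all. If a worker answers two duels, the number of pulls needed to classify almost all arms no longer depends on $K$. The reason is that the mean rewards of every crowd are uniformly close to a *second-order Borda score*. This is a weighted probability that an arm and a reference arm both beat the same opponent for the same worker, and the total weight needed does not depend on $K$.

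**Our contributions.** Section 3 gives the Fit-Audit algorithm. With $q\ge2$ questions per worker, it estimates all but $\varepsilon K$ means to within $\Delta$ from $\tilde O(\varepsilon^{-1}\Delta^{-4-1/\lfloor q/2\rfloor})$ pulls. Section 4 shows that all arms can be classified with $O(\log^2K)$ pulls when the Massart margin exceeds a critical value $\Delta_q^*$. Section 5 proves that the pull bound, the number of duels per arm, and the critical margin are all optimal. The table summarizes the results for large $K$, omitting logarithmic factors.

| Questions per worker | Minimax pulls (small $\Delta$) | Critical margin for exact recovery |
|---|---|---|
| $1$ | $K\Delta^{-2}$ | $1/4$ |
| $2$ | $\varepsilon^{-1}\Delta^{-5}$ | $1/4$ |
| $q\ge3$ | $\varepsilon^{-1}\Delta^{-4-1/\lfloor q/2\rfloor}$ | $\Delta_q^*<1/4$, with limit $\sqrt3-3/2$ |

**Related Works.** Pull-only TBP was analyzed by Chen et al. (2014) and Locatelli et al. (2016). Comparisons reduce label complexity in active learning when they reflect one underlying order (Kane et al., 2017; Xu et al., 2017; Hopkins et al., 2020). Recent work on mixed feedback likewise ties ratings and comparisons to a common order or common latent scores (Wang et al., 2025; Zeng et al., 2026; Fageot et al., 2026; Goldberger and Rudi, 2026).

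The conflict between Borda scores and mean utility in a heterogeneous population is known (Siththaranjan et al., 2024). It is also known that two comparisons, or one choice among three, can identify what a single comparison cannot. This has been shown for linear utilities (Chidambaram et al., 2025; Ge et al., 2026) and for the correlated probit model (Cherapanamjeri et al., 2025). Aiyer and Shao (2026) study repeated comparisons under heterogeneity. Our model has no parametric structure. Comparisons alone do not identify the means, and the question is how many pulls must be added.

Halpern et al. (2024), following Bentert and Skowron (2020), characterize the scoring rules computable from short rankings and construct indistinguishable profiles. They do not consider cardinal queries. Amanatidis et al. (2021) allow such queries, but know every voter's full ranking. Meister and Valiant (2018) obtain a guarantee similar in form to ours, recovering most labels from a constant number of verified ones. Their workers report labels, and some fraction of them report the true labels reliably. In our model no worker needs to agree with the true classification. To our knowledge, no bound of $o(K)$ pulls was known for arbitrary crowds with a bounded number of questions per worker.

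## 2 Problem Setup

The arms are $[K]=\{1,\dots,K\}$, with $K\ge2$. A *worker* is a pair $(\succ,u)$, where $\succ$ is a strict total order on $[K]$ and $u\in[0,1]^K$ satisfies
$$i\succ j\ \Longrightarrow\ u_i\ge u_j .$$
A *crowd* is any probability distribution over workers. The mean rewards are $\mu_i=\mathbb E u_i$. Arm $i$ is positive if $\mu_i\ge\tau$ and negative otherwise.

**Modes of interactions.** The algorithm works in sessions. In each session a fresh worker is drawn from the crowd and answers at most $q$ adaptively chosen questions of two kinds.

- **Direct Queries (Pulls):** pulling arm $i$ reveals $u_i$.
- **Comparisons (Duels):** dueling $i$ with $j$ reveals $Z_{ij}=\mathbf 1\{i\succeq j\}$. In particular $Z_{ii}=1$.

We write $n_{\rm pull}$ and $n_{\rm duel}$ for the total numbers of questions of each kind. For $q=1$ this is the protocol of Xu et al. (2020), with preference matrix $M_{ij}=\Pr[i\succ j]$. The two sets of assumptions are incomparable. Theirs constrains the aggregate pair $(M,\mu)$, while ours constrains each worker separately.

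**The fixed-confidence setting.** An algorithm is *$(\Delta,\varepsilon,\delta)$-correct* on a crowd if it stops almost surely and, with probability at least $1-\delta$, misclassifies at most $\varepsilon K$ of the arms with $|\mu_i-\tau|\ge\Delta$. A crowd is *$\Delta$-Massart* if every arm satisfies this inequality. Theorem 7 shows that, for small $\Delta$, some errors must be allowed in order to use $o(K)$ pulls.

All logarithms are natural. We write $C$ for absolute constants and $C_q,c_q$ for positive constants that depend only on $q$. Their values may change between occurrences.

### 2.1 Problem Complexity

Let $k=2\lfloor q/2\rfloor$.

**Pull complexity.** For $q\ge2$, let $H_l=\varepsilon^{-1}\Delta^{-4-2/k}$.

**Duel complexity.** Let $H_c=K\Delta^{-6}$.

**Critical margin.** Call a random pair $(X,Y)\in[0,1]\times\{0,1\}$ *$\Delta$-admissible* if
$$\mathbb EY\ge\tfrac12+\Delta\qquad\text{and}\qquad\mathbb E[XY]\le\tfrac12-\Delta .$$
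Let $\Delta_q^*$ be the largest $\Delta$ for which some $\Delta$-admissible pair has $\mathbb EX^j=1/(j+1)$ for $j=1,\dots,q$. The maximum exists by weak compactness.

To interpret this, let $X$ be the fraction of negative arms that a worker ranks above a given positive arm, and let $Y$ be her label for that arm. The moment condition says that $q$ duels cannot distinguish the arm's position from a uniformly random one.

**Proposition 1.** *We have $\Delta_1^*=\Delta_2^*=1/4>\Delta_3^*$. The sequence $\Delta_q^*$ is nonincreasing and converges to $\sqrt3-3/2\approx0.232$.*

## 3 The Fit-Audit (FA) Algorithm

Throughout this section $q\ge2$. Section 3.1 describes the algorithm and Section 3.2 states its guarantee. All proofs are in the appendix.

### 3.1 Algorithm Description

Fix a nonempty set $U$ of arms. For $v\in\mathbb R^U$ and an opponent $l\in U$, let
$$V_l=\sum_{a\in U}v_aZ_{al}$$
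be the signed weight that a random worker ranks at or above $l$. The $k$-th moment of $V_l$ is a linear combination of the *star moments* $\mathbb E[Z_{a_1l}\cdots Z_{a_kl}]$. One session gives an unbiased estimate of any one star moment.

For $\alpha\in\mathbb R^{U\times U}$, define the second-order Borda score of an arm $i\in[K]$ by
$$p_\alpha(i)=\sum_{a,l\in U}\alpha_{al}\,\kappa_{al}(i),\qquad \kappa_{al}(i)=\mathbb E[Z_{al}Z_{il}].$$
Since $Z_{il}^2=Z_{il}$, each $\kappa_{al}(i)$ is a star moment. The analysis of FA uses the consistency of workers only through the following lemma.

**Lemma 2.** *Let $h>0$ and $W=1/(4h^2)$. For every crowd and every $U$:*

*(i) For every even $j\ge2$ and every $v\in\mathbb R^U$,*
$$|\langle v,\mu\rangle|\le h\|v\|_1+h^{-1/j}\max_{l\in U}\big(\mathbb EV_l^j\big)^{1/j}.$$

*(ii) Some $\alpha$ with $\|\alpha\|_1\le W$ satisfies $|p_\alpha(i)-\mu_i|\le2h$ for all $i\in U$.*

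FA maintains two predictors on a random pool $U$. The first is built from $k$-th moments and can be learned with few pulls. The second is a score $p_\alpha$, which can be evaluated with few duels. The *fit* step checks, without pulls, that the two can be made to agree. The *audit* step checks the first predictor against pulls. A failure of either check gives a direction in which to improve it.

The first predictor is a multiple of the gradient of the potential
$$\Phi(v)=\tfrac12F^{2/r},\qquad F=\sum_{l\in U}G_l^{r/k},\qquad G_l=1+\mathbb EV_l^k .$$
Explicitly,
$$\partial_i\Phi(v)=\sum_{l\in U}\omega_l\,b_{il},\qquad \omega_l=F^{2/r-1}G_l^{r/k-1},\qquad b_{il}=\mathbb E[V_l^{k-1}Z_{il}].\tag{1}$$
A hat means that the star moments have been replaced by their estimates. If an estimate $\hat G_l$ is below $1$, we replace it by $1$.

Set
$$h=\frac{\Delta}{15},\qquad \delta'=\frac\delta6,\qquad W=\frac1{4h^2},\qquad J=\Big\lceil h^{-6}\log\frac{16}{\varepsilon\delta'}\Big\rceil .$$
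Let $N$ be the least positive integer with $\varepsilon N\ge48\big(J\log(3N^2)+\log(1/\delta')\big)$, and set
$$r=\max\{k,2\log N\},\qquad \eta=\frac h{er},\qquad T=\lceil2rh^{-2-2/k}\rceil,\qquad \xi=\frac{T^{-2k}}{10},$$
$$n_0=\Big\lceil\xi^{-2}\log\frac{2N^{k+1}}{\delta'}\Big\rceil,\qquad n_1=\Big\lceil\frac8\varepsilon\log\frac T{\delta'}\Big\rceil,\qquad n_2=\Big\lceil h^{-2}\log\frac{2n_1T}{\delta'}\Big\rceil .$$

**Algorithm 1: Fit-Audit (FA)**

**Input:** $K,\tau,q,\Delta,\varepsilon,\delta$.

1. Draw $N$ arms independently and uniformly. Let $U$ be the set of arms drawn and $\lambda$ their empirical distribution.
2. Estimate every star moment on $U$ by an average over $n_0$ sessions. Set $v\leftarrow0$.
3. Repeat for at most $T$ rounds, and abort if they run out:
   - Set $f\leftarrow\eta\,\widehat{\nabla\Phi}(v)$.
   - **Fit.** Solve the linear program $\rho=\min_{\|\alpha\|_1\le W}\max_{i\in U}|\hat p_\alpha(i)-f_i|$. Let $\alpha$ be a minimizer. Let $x$ be a dual solution, so that $\|x\|_1\le1$ and $\langle x,\hat p_{\alpha'}-f\rangle\ge\rho$ for all feasible $\alpha'$. If $\rho>6h$, set $v\leftarrow v+x$ and start the next round.
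   - **Audit.** Draw $n_1$ arms from $\lambda$. Pull each in $n_2$ separate sessions, and let $\bar\mu_i$ be its average reward. If some drawn arm has $|\bar\mu_i-f_i|>4h$, choose one, set $v\leftarrow v+\operatorname{sign}(\bar\mu_i-f_i)\,\mathbf e_i$, and start the next round. Otherwise go to Step 4.
4. Draw a *questionnaire* $B=(\sigma_j,a_j,l_j)_{j\le J}$ with independent entries. An entry equals $(\operatorname{sign}\alpha_{al},a,l)$ with probability $|\alpha_{al}|/W$. With the remaining probability it has $\sigma_j=0$ and arbitrary arms from $U$.
5. For every $i\in[K]$ and $j\le J$, ask a fresh worker the duels $(a_j,l_j)$ and $(i,l_j)$. From these answers set $\hat\mu_i=\frac WJ\sum_j\sigma_jZ_{a_jl_j}Z_{il_j}$.

**Output:** the estimates $\hat\mu_i$ and the set $\{i:\hat\mu_i\ge\tau\}$.

The update is a mixed-norm version of the $p$-norm perceptron (Grove et al., 2001; Kakade et al., 2012). The audit is Angluin's (1988) simulation of an equivalence query. Step 4 follows the sampling argument of Schapire et al. (1998), and we analyze it by sample compression (Littlestone and Warmuth, 1986).

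### 3.2 Theoretical Analysis

**Theorem 3.** *Let $q\ge2$ and $\Delta,\varepsilon,\delta\in(0,1/2]$, and put $\Lambda=\log\frac1{\Delta\varepsilon\delta}$. For every crowd, with probability at least $1-\delta$, FA outputs estimates with $|\hat\mu_i-\mu_i|<\Delta$ for all but at most $\varepsilon K$ arms. In particular, it is $(\Delta,\varepsilon,\delta)$-correct. It always satisfies*
$$n_{\rm pull}\le C_q\,H_l\,\Lambda^3,\qquad n_{\rm duel}\le C\,H_c\log\frac1{\varepsilon\delta}+\Big(\frac\Lambda{\Delta\varepsilon}\Big)^{C_q}.$$

**Remark.** First, neither the pull bound nor the additive term in the duel bound depends on $K$. Second, the estimates do not depend on $\tau$, so one run serves all thresholds. Third, FA never asks the same worker for both a pull and a duel. The lower bounds in Section 5 hold even for algorithms that do.

## 4 Upper Bounds in Special Cases

We take $\tau=1/2$ in this section. The examples of Xu et al. (2020) have Massart noise, and RS classifies them without error from $O(\log^2K)$ pulls. Above the critical margin, the same guarantee is available for every crowd.

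**Theorem 4.** *Let $q\ge1$, $\Delta_q^*<\Delta\le1/2$ and $\delta\le1/2$. Some algorithm classifies all arms of every $\Delta$-Massart crowd correctly with probability at least $1-\delta$, and has*
$$\mathbb E\,n_{\rm pull}=O\big(\log K\,\log(K/\delta)\big),\qquad \mathbb E\,n_{\rm duel}=O\big(K\log(K/\delta)\big).$$
*The implied constants depend only on $q$ and $\Delta$.*

The next two examples concern FA, which needs no margin condition.

**Example 1.** Fix a nonempty proper subset $S$ of the arms. One third of the workers give reward $1$ on $S$ and $0$ elsewhere. The rest give reward $0.45$ on $S$ and $0.55$ elsewhere. Ties are ordered uniformly at random. Then $S$ is the positive set, with margin $2/15$. However, a positive arm beats a negative arm with probability only $1/3$, so every positive arm has a lower Borda score than every negative arm. The assumption behind RS fails. With $q=2$, FA classifies all but an $\varepsilon$ fraction of the arms from $\tilde O(1/\varepsilon)$ pulls.

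**Example 2.** Suppose that pulls go to a crowd of experts and duels go to a cheaper population. With known probability $\theta$, a dueling worker ranks like a random expert. Otherwise she answers from an arbitrary random $0/1$ matrix, drawn before she sees the questions.

Define all duel moments with respect to this population. Even powers are nonnegative, so Lemma 2(i) holds with $(\theta h)^{-1/j}$ in place of $h^{-1/j}$. The proof of Theorem 3 then applies after multiplying $W$ by $\theta^{-1}$, $J$ by $\theta^{-2}$ and $T$ by $\theta^{-2/k}$. FA uses $\tilde O(\theta^{-2/k}H_l)$ pulls, even if most dueling workers are unreliable.

## 5 Lower Bounds

In this section $\tau=1/2$. Let $\mathcal M_\Delta$ be the class of $\Delta$-Massart crowds with rewards in $\{0,1\}$. Our lower bounds require correctness only on this class. Section 5.1 bounds the number of pulls when duels are free and unlimited. Section 5.2 counts both kinds of question.

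### 5.1 Lower Bounds on the Number of Pulls

With one question per worker, duels need not help at all.

**Proposition 5.** *Let $q=1$ and $0<\Delta\le1/4$. If an algorithm is $(\Delta,\varepsilon,\delta)$-correct on $\mathcal M_\Delta$, then on some crowd in $\mathcal M_\Delta$,*
$$\mathbb E\,n_{\rm pull}\ge\frac{K}{44\Delta^2}\log\frac1{4(\varepsilon+\delta)}.$$

Our main lower bound shows that the exponent in Theorem 3 is right for every $q$.

**Theorem 6.** *Let $q\ge2$, $0<\Delta\le c_q$, $0<\varepsilon\le1/32$ and $\delta\le1/20$. If an algorithm is $(\Delta,\varepsilon,\delta)$-correct on $\mathcal M_\Delta$, then on some crowd in $\mathcal M_\Delta$,*
$$\mathbb E\,n_{\rm pull}\ge c_q\min\{K\Delta^{-2},H_l\}.$$

Since duels are unlimited, the proof needs crowds whose duel answers have exactly the same distribution. We show that any set of at most $c_q\Delta^{-2-2/k}$ arms can be the positive set of a crowd that answers any $q$ duels exactly as a uniformly random ranking would.

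The critical margin in Theorem 4 is also sharp.

**Theorem 7.** *Let $q\ge1$ and $0<\Delta\le\Delta_q^*$. Suppose that an algorithm is $(\Delta,0,\delta)$-correct on $\mathcal M_\Delta$. Then $\mathbb E\,n_{\rm pull}\ge c_q(1-2\delta)K$ on some crowd in $\mathcal M_\Delta$.*

### 5.2 Optimality of $n_{\rm duel}$ and $n_{\rm pull}$

**Theorem 8.** *Let $q\ge2$ and $0<\Delta\le c_q$. If an algorithm is $(\Delta,\varepsilon,\delta)$-correct on $\mathcal M_\Delta$, then on some crowd in $\mathcal M_\Delta$,*
$$\mathbb E\big[\Delta^2n_{\rm pull}+\Delta^6n_{\rm duel}\big]\ge c_qK\log\frac1{4(\varepsilon+\delta)}.$$

**Corollary 9.** *Fix $q\ge2$, $0<\Delta\le c_q$ and $0<\delta=\varepsilon\le1/32$. Consider algorithms that are $(\Delta,\varepsilon,\delta)$-correct on all crowds.*

*(i) The minimax expected number of pulls is $\min\{K\Delta^{-2},H_l\}$, up to a factor $C_q\Lambda^3$.*

*(ii) Suppose that a pull costs $1$ and a duel costs $c>0$. For all sufficiently large $K$, the minimax expected cost is $K\min\{\Delta^{-2},c\Delta^{-6}\}\log(1/\varepsilon)$, up to a factor $C_q$.*

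Thus, for large $K$, FA uses nearly the fewest pulls possible. By Theorem 8, its number of duels is also within a constant factor of the best possible with $o(K)$ pulls. In the worst case, one pull is worth about $\Delta^{-4}$ duels.

## 6 Conclusion

Duels can replace all but a bounded number of pulls without any agreement between workers, provided that each worker answers at least two. We determined the minimax pull complexity up to logarithms, the leading duel complexity up to constants, and the exact margin needed for error-free recovery.

Our bounds treat $q$ as fixed, and we have not optimized the additive duel term in Theorem 3. They are also worst-case bounds. It remains open whether one algorithm can adapt optimally to the amount of disagreement in the crowd.

## A Proofs

### A.1 Proof of Lemma 2

(i) By homogeneity, assume $\|v\|_1=1$. Fix a worker, and let $A\subseteq U$ be closed upward in her order. We claim that
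$$\Big|\sum_{a\in A}v_a\Big|\le h+\Big(h^{-1}\sum_{l\in U}|v_l|V_l^j\Big)^{1/j}.\tag{2}$$
This is clear if $\sum_{a\in A}|v_a|<h$. Otherwise, let $A'$ be the shortest bottom segment of $A$ with $\sum_{a\in A'}|v_a|\ge h$. For every $l\in A'$, minimality gives
$$\Big|\sum_{a\in A}v_a-V_l\Big|=\Big|\sum_{a\in A,\ a\prec l}v_a\Big|<h .$$
Also $h\min_{l\in A'}V_l^j\le\sum_l|v_l|V_l^j$, because $j$ is even. This proves (2).

Each set $A_t=\{a\in U:u_a>t\}$ is closed upward, and $\langle v,u\rangle=\int_0^1\sum_{a\in A_t}v_a\,dt$. Hence $|\langle v,u\rangle|$ is at most the right side of (2). Taking expectations and applying Jensen's inequality proves (i).

(ii) For $\|v\|_1\le1$, put $\beta(v)=\max_{a,l}|\langle v,\kappa_{al}\rangle|$. Then $\mathbb EV_l^2=\sum_av_a\langle v,\kappa_{al}\rangle\le\beta(v)$. Part (i) with $j=2$ and the AM–GM inequality give
$$\langle v,\mu\rangle\le h+\sqrt{\beta(v)/h}\le2h+W\beta(v).$$
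By the minimax theorem,
$$\min_{\|\alpha\|_1\le W}\ \max_{\|v\|_1\le1}\langle v,\mu-p_\alpha\rangle=\max_{\|v\|_1\le1}\big[\langle v,\mu\rangle-W\beta(v)\big]\le2h.\qquad\blacksquare$$

### A.2 Proof of Theorem 3

We first show that the potential is smooth and that its gradient can be estimated.

**Lemma 10.** *(a) We have $\Phi(0)\le e/2$ and $\max_l(\mathbb EV_l^k)^{1/k}\le\sqrt{2\Phi(v)}$.*

*(b) If $\|x\|_1\le1$, then $\Phi(v+x)\le\Phi(v)+\langle\nabla\Phi(v),x\rangle+er/2$.*

*(c) If all star moments are estimated to within $\xi$ and $\|v\|_1\le T$, then $\eta\|\widehat{\nabla\Phi}(v)-\nabla\Phi(v)\|_\infty\le h/2$.*

*Proof.* Part (a) follows from the definitions and $|U|^{2/r}\le e$. Put $g_l=G_l^{1/k}\ge1$, so that $F=\sum_lg_l^r$. Hölder's inequality gives
$$\sum_lg_l^{r-2}\le|U|^{2/r}F^{1-2/r}\le eF^{1-2/r}.\tag{3}$$

(b) Differentiate along $t\mapsto v+tx$. Since $|\sum_ax_aZ_{al}|\le1$, we have $|G_l'|\le kg_l^{k-1}$ and $G_l''\le k(k-1)g_l^{k-2}$. Therefore
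$$F''=\sum_l\Big[\frac rk\,g_l^{r-k}G_l''+\frac rk\Big(\frac rk-1\Big)g_l^{r-2k}(G_l')^2\Big]\le r(r-1)\sum_lg_l^{r-2}.$$
The map $F\mapsto F^{2/r}$ is concave, so (3) gives $\Phi''\le r^{-1}F^{2/r-1}F''\le er$. Taylor's theorem proves (b).

(c) Put $z=\xi T^k$, and note that $2rz\le1$. Expanding in star moments gives
$$|\hat G_l-G_l|\le z,\qquad|\hat b_{il}-b_{il}|\le\xi T^{k-1},\qquad|\hat b_{il}|\le T^{k-1}.$$
Both $G_l$ and $\hat G_l$ are at least $1$, so $|\log(\hat G_l/G_l)|\le z$. Hence $|\log(\hat\omega_l/\omega_l)|\le2rz/k\le rz$, and $|\hat\omega_l-\omega_l|\le2rz\,\omega_l$. Also $\sum_l\omega_l\le e$, by (3) and $g_l^{r-k}\le g_l^{r-2}$. By (1), each coordinate of the gradient has error at most
$$eT^{k-1}(2rz+\xi)\le3erT^{2k-1}\xi\le er/2 .$$
Multiplying by $\eta$ proves (c). $\square$

**Good events.** Each of the following holds with probability at least $1-\delta'$.

- (E1) Every star moment on $U$ is estimated to within $\xi$.
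- (E2) Every average $\bar\mu_i$ computed in an audit is within $h$ of $\mu_i$.
- (E3) In every audit with $\lambda\{i:|f_i-\mu_i|>5h\}>\varepsilon/8$, some drawn arm lies in this set.

Events (E1) and (E2) follow from Hoeffding's inequality and a union bound. For (E3), the vector $f$ is fixed before the audit draws its arms, and $Te^{-n_1\varepsilon/8}\le\delta'$. Assume all three events. By (E1), every feasible $\alpha$ satisfies $|\hat p_\alpha-p_\alpha|\le W\xi\le h$ on $U$.

**The loop does not abort.** Every update adds a vector $x$ with $\|x\|_1\le1$ and
$$\langle x,\mu-f\rangle\ge3h.\tag{4}$$
For an audit update, this follows from (E2). For a fit update, take $\alpha^*$ from Lemma 2(ii). Then $|\hat p_{\alpha^*}-\mu|\le3h$ on $U$, while $\langle x,\hat p_{\alpha^*}-f\rangle\ge\rho>6h$.

Let $\Psi(v)=\langle v,\mu\rangle-\eta\Phi(v)$. By (4) and Lemma 10(b,c), each update increases $\Psi$ by at least $3h-h/2-\eta er/2=2h$. Suppose that $T$ updates occur. Then $\|v\|_1\le T$, and Lemmas 2(i) and 10(a) give
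$$2hT-\frac{\eta e}2\le\Psi(v)\le hT+h^{-1/k}\sqrt{2\Phi(v)}-\eta\Phi(v)\le hT+\frac{h^{-2/k}}{2\eta}.$$
This yields $T\le\frac{er}2h^{-2-2/k}+\frac1{2r}$, contrary to the choice of $T$.

So some round passes both checks. In that round, (E2) and (E3) give $\lambda\{|f-\mu|>5h\}\le\varepsilon/8$. Since $|p_\alpha-f|\le7h$ on $U$,
$$\lambda\{|p_\alpha-\mu|>12h\}\le\varepsilon/8.\tag{5}$$

**From the pool to all arms.** Define $p_B(i)=\frac WJ\sum_j\sigma_j\kappa_{a_jl_j}(i)$. Given $\alpha$, this is an average of $J$ independent variables in $[-W,W]$ with mean $p_\alpha(i)$. Thus
$$\Pr\big[|p_B(i)-p_\alpha(i)|>h\big]\le2e^{-Jh^2/(2W^2)}\le\varepsilon\delta'/8.\tag{6}$$
By Markov's inequality and (5), outside a further event of probability $\delta'$,
$$\lambda\{|p_B-\mu|>13h\}\le\varepsilon/4.\tag{7}$$

Call a questionnaire *bad* if $|p_B(i)-\mu_i|>13h$ for more than $\varepsilon K/2$ arms of $[K]$. We bound the probability that some bad questionnaire made of pool arms satisfies (7).

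Such a questionnaire is specified by $J$ signs and $2J$ positions in the sequence drawn in Step 1. There are at most $(3N^2)^J$ choices. Fix one, and condition on the arms at those positions. At least $N-2J\ge3N/4$ draws remain independent and uniform. If the questionnaire is bad, the expected number of these draws with $|p_B-\mu|>13h$ is at least $3\varepsilon N/8$. By Chernoff's bound, this number is at most $\varepsilon N/4$ with probability at most $e^{-\varepsilon N/48}$. The union bound is at most $\delta'$ by the choice of $N$. Outside this event, the questionnaire used by FA is not bad.

Finally, given $B$, the estimate $\hat\mu_i$ is an average of $J$ independent variables in $[-W,W]$, and its mean is $p_B(i)$. The calculation in (6) and Markov's inequality apply again. Except with probability $\delta'$, at most $\varepsilon K/8$ arms have $|\hat\mu_i-p_B(i)|>h$.

We have excluded six events of probability at most $\delta'$ each. Outside them, all but at most $\varepsilon K$ arms satisfy $|\hat\mu_i-\mu_i|\le14h<\Delta$.

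**Counting questions.** We have $N\le CJ\Lambda/\varepsilon$, so $r\le C_q\Lambda$. FA makes at most $Tn_1n_2\le C_qH_l\Lambda^3$ pulls. It makes at most $2JK$ duels in Step 5, and at most $kN^{k+1}n_0\le(\Lambda/(\Delta\varepsilon))^{C_q}$ duels in Step 2. $\blacksquare$

### A.3 A Family of Hard Crowds

We construct crowds on $m$ arms. Let $\gamma=8\Delta\le1/2$ and
$$\psi=\mathbf 1_{(1/2,\,1/2+\gamma]}-\mathbf 1_{(1/2-\gamma,\,1/2]} .$$
Let $\nu$ be the uniform law on $[0,1]^m$. For $S\subseteq[m]$, let $\nu_S^\pm$ have density $\prod_{i\in S}(1\pm\psi(x_i))$, and put $\bar\nu_S=(\nu_S^++\nu_S^-)/2$. A point $X\in[0,1]^m$ induces the order in which $i\succ j$ when $X_i>X_j$. Ties have probability zero.

A *duel event* is an intersection of at most $q$ events of the form $\{i\succ j\}$. Let $\mathcal F$ be the linear span of the indicators of duel events. It contains the constants. Norms of functions are taken under $\nu$.

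**Lemma 11.** *For every $f\in\mathcal F$ and $S\subseteq[m]$,*
$$|\mathbb E_{\bar\nu_S}f-\mathbb E_\nu f|\le C_q\|f\|_1\sum_{j=2,4,\dots,k}|S|^{j/2}\gamma^{j+1}.$$

*Proof.* We use the Hoeffding decomposition
$$f=\sum_{A\subseteq[m]}f_A,\qquad f_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E_\nu[f\mid X_{A'}].$$
The components are orthogonal, and $f_A$ integrates to zero in each coordinate of $A$. A duel event involves at most $2q$ arms, so $f_A=0$ for $|A|>2q$.

*Step 1: the components are piecewise polynomial.* A duel event is a disjoint union of total orders on the arms it involves. Given some of the coordinates, the probability of such an order is either zero or a product of factors $d^t/t!$. Here $d$ is the length of a gap cut out of $[0,1]$ by the given coordinates, and $t$ is the number of remaining arms placed in that gap.

Call each of the $|A|!$ regions of $[0,1]^A$ on which the coordinates have a fixed order a *cell*. On each cell, $f_A$ is a polynomial of degree at most $2q$. By equivalence of norms in finite dimension, all coefficients of these polynomials are at most $C_q\|f_A\|_2$ in absolute value.

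*Step 2: $\|f\|_2\le C_q\|f\|_1$.* Expand $\mathbb E_\nu f^4$ over quadruples $(A_1,\dots,A_4)$. A term vanishes if some arm lies in exactly one of the four sets. By Step 1, every other term is at most $C_q\prod_t\|f_{A_t}\|_2$.

Let $\zeta_1,\dots,\zeta_m$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean $0$, variance $1$, and third and fourth moments greater than $1$. Put $\tilde f=\sum_A\|f_A\|_2\prod_{i\in A}\zeta_i$. Comparing terms gives
$$\mathbb E_\nu f^4\le C_q\,\mathbb E\tilde f^4,\qquad\mathbb E\tilde f^2=\|f\|_2^2 .$$
We now use hypercontractivity (O'Donnell, 2014, Chapter 10). It states that a multilinear polynomial of degree $d$ in i.i.d. variables, all of whose atoms have probability at least $1/5$, has $L_4$ norm at most $C^d$ times its $L_2$ norm. Hence $\|f\|_4\le C_q\|f\|_2$. Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ completes this step.

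*Step 3: expanding the densities.* Write $\psi_A=\prod_{i\in A}\psi(X_i)$. Odd terms cancel in $\bar\nu_S$, so
$$\mathbb E_{\bar\nu_S}f-\mathbb E_\nu f=\sum_{\substack{\emptyset\ne A\subseteq S\\|A|\text{ even}}}\mathbb E_\nu[f\psi_A].\tag{8}$$
For nonempty $A$, the function $\psi_A$ is symmetric and has integral zero. Therefore
$$\psi_A\text{ integrates to zero over each cell of }[0,1]^A.\tag{9}$$

*Step 4: terms with $|A|>q$ vanish.* It suffices to consider $f=\mathbf 1_D$ for a duel event $D$. View its duels as the edges of a graph on $[m]$. A connected component with $t$ edges has at most $t+1$ vertices. If no component were contained in $A$, summing over components would give $|A|\le q$. So some component, possibly a single vertex, is contained in $A$. The expectation $\mathbb E_\nu[\mathbf 1_D\psi_A]$ factors over components, and the factor for this component is zero by (9).

*Step 5: the remaining terms are small.* Let $|A|=j$ be even, with $2\le j\le k$. Orthogonality gives $\mathbb E_\nu[f\psi_A]=\mathbb E_\nu[f_A\psi_A]$. On each cell, subtract from the polynomial $f_A$ its value at $(\frac12,\dots,\frac12)$. By (9), this does not change the integral. By Step 1, the remainder is at most $C_q\gamma\|f_A\|_2$ in absolute value on the support of $\psi_A$, which has volume $(2\gamma)^j$. Hence
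$$|\mathbb E_\nu[f\psi_A]|\le C_q\gamma^{j+1}\|f_A\|_2 .$$
By Cauchy–Schwarz, $\sum_{A\subseteq S,|A|=j}\|f_A\|_2\le|S|^{j/2}\|f\|_2$. Substituting into (8) and using Step 2 proves the lemma. $\square$

We next cancel the remaining bias exactly. Combining duality with hypercontractivity in this way is familiar from $k$-wise uniformity on the cube; see O'Donnell and Zhao (2018).

**Lemma 12.** *Let $s_0=\lfloor c_q\Delta^{-2-2/k}\rfloor$, with $c_q$ small enough. If $|S|\le s_0$, there is a distribution $Q_S$ on orders such that $\frac12\bar\nu_S(D)+\frac12Q_S(D)=\nu(D)$ for every duel event $D$.*

*Proof.* Suppose that $|S|\le\theta\gamma^{-2-2/k}$ with $\theta\le1$. For $2\le j\le k$,
$$|S|^{j/2}\gamma^{j+1}\le\theta^{j/2}\gamma^{1-j/k}\le\theta .$$
For $\theta$ small in terms of $q$, Lemma 11 gives $|\mathbb E_{\bar\nu_S}f-\mathbb E_\nu f|\le\|f\|_1$ on $\mathcal F$. So the linear functional $\ell(f)=2\mathbb E_\nu f-\mathbb E_{\bar\nu_S}f$ is nonnegative on nonnegative $f\in\mathcal F$, and $\ell(1)=1$.

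We claim that $\ell$ is a convex combination of evaluations at the $m!$ orders. Otherwise, separation gives $f\in\mathcal F$ with $\ell(f)<\min f$. Then $\ell(f-\min f)<0$, a contradiction. The coefficients of the convex combination define $Q_S$. $\square$

**The crowds.** A worker of the crowd $P_S$ is generated as follows.

- With probability $1/4$, draw $X\sim\nu_S^+$, use its order, and set $u_i=\mathbf 1\{X_i>1/2\}$.
- With probability $1/4$, draw the order from $\nu_S^-$.
- With probability $1/2$, draw the order from $Q_S$.

In the last two cases the rewards are independent of the order. They are all $1$ with probability $b=\frac12-\frac43\Delta$, and all $0$ otherwise. Every worker is consistent, and
$$\mu_i=\tfrac14\big(\tfrac12+\gamma\mathbf 1\{i\in S\}\big)+\tfrac34b=\tfrac12-\Delta+2\Delta\,\mathbf 1\{i\in S\}.$$
So $P_S$ is $\Delta$-Massart with positive set $S$. We use two families. In the *corrected family*, $|S|\le s_0$ and $Q_S$ comes from Lemma 12. In the *plain family*, $S$ is arbitrary and $Q_S$ is uniform.

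**Plans.** Given its random seed and its history, an algorithm conducts the next session according to a *plan*. This is a binary decision tree of depth at most $q$ whose internal nodes are questions. A plan mentions fewer than $2^{q+1}$ arms. We discard empty sessions.

Call a plan *mixed* if it reaches a pull with positive probability when the order is uniform. This probability is then at least $1/(2q)!$, since the path to a first pull is a duel event.

**Lemma 13.** *Let $\Delta\le c_q$. Suppose that $P_S$ and $P_{S\cup\{i\}}$ belong to the same family. The KL divergence between the outcomes of a plan under these two crowds is*

- *zero if the plan does not mention $i$;*
- *at most $C_q\Delta^2$ for every plan;*
- *for a plan that is not mixed, zero in the corrected family and at most $C_q\Delta^6$ in the plain family.*

*Under every crowd in either family, a mixed plan makes a pull with probability at least $c_q$.*

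*Proof.* Ignore nodes of the plan that require two different answers to the same pull. Reaching any other node is an event $\mathcal E=D\cap\{u_a=y_a\text{ for }a\in I\}$, where $D$ is a duel event. Let $\mathcal E^*$ be the same event with $\mathbf 1\{X_a>1/2\}$ in place of $u_a$. Then
$$P_S(\mathcal E)=\tfrac14\nu_S^+(\mathcal E^*)+\pi\big(\tfrac14\nu_S^-(D)+\tfrac12Q_S(D)\big),\tag{10}$$
where $\pi\in\{0,b,1-b,1\}$ depends only on $y$. Here $Q_S(D)$ equals $2\nu(D)-\bar\nu_S(D)$ in the corrected family and $\nu(D)$ in the plain family.

Thus (10) depends on $S$ only through the at most $2q$ arms occurring in $\mathcal E$. This proves the first item. Also, adding one arm to $S$ changes (10) by at most $\gamma$.

If $P_\emptyset(\mathcal E)=0$, then (10) vanishes for every $S$, by absolute continuity. Otherwise $P_\emptyset(\mathcal E)\ge c_q$, because $\nu(\mathcal E^*)$ and $\nu(D)$ lie in a finite set determined by $q$, and $\pi$ is either $0$ or at least $1/4$. For small $\Delta$, it follows that $P_S(\mathcal E)\ge c_q/2$ for every $S$. This proves the last assertion. Bounding KL by the $\chi^2$ divergence over the at most $2^q$ leaves proves the second item.

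If the plan is not mixed, each leaf of positive probability is a duel event $D$, and $P_S(D)=\frac12\bar\nu_S(D)+\frac12Q_S(D)$. In the corrected family this equals $\nu(D)$. In the plain family it is within $C_q\gamma^3$ of $\nu(D)$, by Lemma 11 applied with $S$ restricted to the arms in $D$. The $\chi^2$ bound gives the third item. $\square$

### A.4 Proofs of Proposition 5, Theorems 6 and 8, and Corollary 9

Write $\mathbb P_S$ and $\mathbb E_S$ for the law and expectation of a complete run under $P_S$. Let $N_i$ count the sessions whose plan is mixed and mentions $i$. Let $N_i'$ count the other sessions whose plan mentions $i$. Set
$$I_i=\begin{cases}C_q\Delta^2N_i&\text{in the corrected family,}\\ C_q(\Delta^2N_i+\Delta^6N_i')&\text{in the plain family.}\end{cases}$$
Apply the chain rule to the first $t$ sessions and let $t\to\infty$, as in the usual bandit change of measure (Kaufmann et al., 2016). Lemma 13 gives
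$$\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_{S\cup\{i\}})\le\mathbb E_SI_i.\tag{11}$$
The expected number of mixed sessions is at most $C_q\mathbb E_Sn_{\rm pull}$, and every other session contains a duel. Hence
$$\sum_i\mathbb E_SN_i\le C_q\mathbb E_Sn_{\rm pull},\qquad\sum_i\mathbb E_SN_i'\le C_q\mathbb E_Sn_{\rm duel}.\tag{12}$$

Split $m=sw$ arms into $s$ blocks of size $w$. Draw $S$ from the following prior. Independently, each block contributes no arm with probability $1/2$, and one uniformly chosen arm otherwise. For outputs $\phi_1,\dots,\phi_m\in[0,1]$, define the loss
$$L=\frac1s\sum_{t=1}^s\ \max_{i\in\text{block }t}\big|\phi_i-\mathbf 1\{i\in S\}\big|\ \in[0,1].$$

**Lemma 14.** *Suppose that nonnegative variables $I_i$ satisfy (11) on the support of this prior. Then, with expectations taken over both the prior and the run,*
$$\mathbb EL\ge\frac14\exp\Big(-\frac2m\sum_i\mathbb EI_i\Big).$$

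*Proof.* Fix block $t$, and condition on the part $S'$ of $S$ outside it. The expected loss of the block is at least
$$\frac1{2w}\sum_{i\in\text{block }t}\Big(\mathbb E_{S'}\phi_i+\mathbb E_{S'\cup\{i\}}[1-\phi_i]\Big)\ge\frac1{4w}\sum_{i\in\text{block }t}e^{-\mathbb E_{S'}I_i}.$$
Here we used (11) and the Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). Given $S'$, we have $S=S'$ with probability $1/2$. So the average of $\mathbb E_{S'}I_i$ over $S'$ is at most $2\mathbb EI_i$. Average over $S'$ and $t$, and apply Jensen's inequality. $\square$

**Proof of Theorem 6.** Take $\Delta$ small enough that $s_0\ge1$, and put
$$w=\min\{K,\lfloor1/(32\varepsilon)\rfloor\},\qquad s=\min\{s_0,\lfloor K/w\rfloor\},\qquad m=sw .$$
If $s=\lfloor K/w\rfloor$, then $m\ge K/2$. Otherwise $s=s_0$ and $w=\lfloor1/(32\varepsilon)\rfloor$. In both cases,
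$$K\ge m\ge c_q\min\{K,\ \varepsilon^{-1}\Delta^{-2-2/k}\}.$$

Use the corrected family on $m$ arms. Turn each crowd into a crowd on $K$ arms by replacing each arm with at least $\lfloor K/m\rfloor\ge K/(2m)$ clones. For every worker, the clones of an arm share its reward and are consecutive in a fixed internal order. The resulting crowds belong to $\mathcal M_\Delta$. The given algorithm can be simulated on the $m$ original arms with the same number of pulls and at most $q$ questions per session.

Let $\phi_i$ be the fraction of the clones of $i$ that are declared positive. If $L>1/16$, the number of misclassified arms exceeds
$$\frac s{16}\cdot\frac K{2m}=\frac K{32w}\ge\varepsilon K .$$
Correctness therefore gives $\mathbb EL\le1/16+\delta\le1/8$. By Lemma 14, $\sum_i\mathbb EI_i\ge(m/2)\log2$. By (12), the prior average of $\mathbb E_Sn_{\rm pull}$ is at least $c_qm\Delta^{-2}$, so some crowd attains this bound. $\blacksquare$

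**Proof of Theorem 8.** Use the plain family with $m=s=K$ and $w=1$, and let $\phi_i$ be the output label of arm $i$. Then $L$ is the fraction of misclassified arms, so $\mathbb EL\le\varepsilon+\delta$. Lemma 14 gives
$$\sum_i\mathbb EI_i\ge\frac K2\log\frac1{4(\varepsilon+\delta)}.\tag{13}$$
Now apply (12). $\blacksquare$

**Proof of Proposition 5.** For each $S\subseteq[K]$, fix an order $\succ_S$ that places $S$ on top. With probability $2\Delta$, a worker has order $\succ_S$ and rewards $\mathbf 1_S$. With probability $1/2-2\Delta$, she has order $\succ_S$ and constant rewards. With probability $1/2$, she has the reverse order and constant rewards. The constant is a fair bit.

Every duel between distinct arms is then a fair coin. The mean reward is $1/2+\Delta$ on $S$ and $1/2-\Delta$ elsewhere. The KL divergence between these two Bernoulli laws is at most $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. So (11) holds with $I_i$ equal to $22\Delta^2$ times the number of pulls of $i$. Lemma 14 with $w=1$ again gives (13), which is the claim. $\blacksquare$

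**Proof of Corollary 9.** By Hoeffding's and Markov's inequalities, pulling every arm $C\Delta^{-2}\log(1/(\varepsilon\delta))$ times is $(\Delta,\varepsilon,\delta)$-correct. Both upper bounds follow by choosing the better of this algorithm and FA. The lower bound in (i) is Theorem 6. The lower bound in (ii) follows from Theorem 8 and
$$n_{\rm pull}+c\,n_{\rm duel}\ge\min\{\Delta^{-2},c\Delta^{-6}\}\,\big(\Delta^2n_{\rm pull}+\Delta^6n_{\rm duel}\big).\qquad\blacksquare$$

### A.5 Proof of Theorem 4

The algorithm repeatedly labels a small random sample and uses it to infer other labels, following the scheme of Kane et al. (2017). The inference uses a polynomial scoring rule, the kind of rule that short rankings can estimate (Bentert and Skowron, 2020; Halpern et al., 2024).

**A separating polynomial.** The vectors $(\mathbb EX,\dots,\mathbb EX^q)$ of $\Delta$-admissible pairs form a nonempty compact convex set. Since $\Delta>\Delta_q^*$, this set does not contain the moment vector of the uniform law. By strict separation, there is a polynomial $g(x)=\sum_{j=0}^qg_jx^j$ with $\int_0^1g=1$ and $\mathbb Eg(X)\le0$ for every $\Delta$-admissible pair. Put $\Gamma=\max_{[0,1]}|g|\ge1$, and choose $n\ge1$ with
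$$\frac1{n+1}\sum_{t=0}^ng(t/n)\ge\frac34 .$$
These choices depend only on $q$ and $\Delta$.

For a set $R$ of $n$ negative arms and an arm $i\notin R$, let
$$X_i=\frac1n|\{a\in R:a\succ i\}|,\qquad p_R(i)=\mathbb Eg(X_i).$$
This score has three properties.

(a) *One session estimates it.* Draw $a_1,\dots,a_q$ independently from $R$, and duel each with $i$. Then $\sum_jg_j\prod_{t\le j}Z_{a_ti}$ is a bounded unbiased estimate of $p_R(i)$.

(b) *Positive arms have $p_R(i)\le0$.* Given the worker, let $Y$ be Bernoulli with mean $u_i$. Then $\mathbb EY\ge1/2+\Delta$. Consistency gives $X_iu_i\le\frac1n\sum_{a\in R}u_a$, so $\mathbb E[X_iY]\le1/2-\Delta$. Thus $(X_i,Y)$ is $\Delta$-admissible.

(c) *Many negative arms have $p_R(i)\ge1/2$.* Let $A^-$ be a set of more than $n$ negative arms. Let $R$ be a uniform $n$-subset of it, and let $i$ be uniform in $A^-\setminus R$. For every fixed order, $nX_i$ is uniform on $\{0,\dots,n\}$. So the average of $p_R(i)$ is at least $3/4$, and $p_R(i)\ge1/2$ with probability at least $1/(4\Gamma)$.

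Reversing every order and replacing $u$ by $1-u$ gives the same statements with the classes exchanged.

**The algorithm.** Start with the active set $A=[K]$. While $|A|>2n$, perform the following round.

1. Draw $2n$ active arms without replacement, label them by pulls, and remove them.
2. If at least $n$ of them are labeled negative, let $R$ be the first $n$ of these. Estimate $p_R(i)$ with error less than $1/4$ for every active arm. Declare negative, and remove, each arm whose estimate exceeds $1/4$.
3. Do the same with the classes exchanged.

Finally, label the remaining arms by pulls.

There are at most $K$ labels and $2K^2$ estimates in total. Give each a failure probability of $\delta/(3K^2)$, at a cost of $O(\log(K/\delta))$ questions. By (b), the output is correct with probability at least $1-\delta$.

**The cost.** Consider a round with any active set $A$. By symmetry, suppose that its negative part $A^-$ has size at least $|A|/2$. The number of negative arms drawn stochastically dominates the number of positive arms drawn, so it is at least $n$ with probability at least $1/2$. On that event, the first $n$ negative arms drawn form a uniform $n$-subset of $A^-$.

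Given the draw, all labels and estimates in the round are accurate with probability at least $1/2$. By (c), the expected number of arms removed is at least
$$\frac12\cdot\frac12\cdot\frac{|A^-|}{4\Gamma}\ge\frac{|A|}{32\Gamma}.$$
Treat the final labeling as a round that empties $A$. After $t$ rounds, the expected size of $A$ is then at most $K(1-1/(32\Gamma))^t$. Hence the expected number of rounds is $O(\log K)$, and the expected sum of the active set sizes is $O(K)$. Both bounds follow. $\blacksquare$

### A.6 Proof of Theorem 7

Take a $\Delta$-admissible pair $(X,Y)$ whose first $q$ moments of $X$ are those of the uniform law. Define the crowd $P_0$ as follows. Draw $X_1,\dots,X_K$ independently and uniformly from $[0,1]$, independently of $(X,Y)$. Rank arms with smaller $X_j$ higher, and set $u_j=Y\mathbf 1\{X_j\le X\}$. Every mean equals $\mathbb E[XY]\le1/2-\Delta$.

Define $P_i$ in the same way, except that $X_i=X$. Then $\mu_i=\mathbb EY\ge1/2+\Delta$, and the other means are unchanged. All these crowds belong to $\mathcal M_\Delta$.

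Let $D$ be a duel event. In its graph, the component of $i$ has at most $q$ other vertices. By the calculation in Step 1 of Lemma 11, the conditional probability of $D$ given $X_i=x$ is a polynomial in $x$ of degree at most $q$. Therefore $P_i(D)=P_0(D)$.

It follows that a plan has the same outcome distribution under $P_0$ and $P_i$, unless it is mixed and mentions $i$. Couple the two runs so that they agree until the first such plan. The correct outputs differ, so under $P_0$ we have $N_i\ge1$ with probability at least $1-2\delta$. Summing over $i$ gives
$$(1-2\delta)K\le\sum_i\mathbb E_0N_i\le2^{q+1}(2q)!\ \mathbb E_0n_{\rm pull}.\qquad\blacksquare$$

### A.7 Proof of Proposition 1

Monotonicity follows from the definition. If a $\Delta$-admissible pair has $\mathbb EX=1/2$, then
$$\tfrac12=\mathbb E[XY]+\mathbb E[X(1-Y)]\le1-2\Delta.\tag{14}$$
So $\Delta_1^*\le1/4$. Let $(X,Y)$ equal $(1/3,1)$ with probability $3/4$ and $(1,0)$ otherwise. This pair is $\frac14$-admissible, with $\mathbb EX=1/2$ and $\mathbb EX^2=1/3$. Hence $\Delta_1^*=\Delta_2^*=1/4$.

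At $\Delta=1/4$, equality in (14) forces $\Pr[Y=0]=1/4$, $X=1$ on $\{Y=0\}$, and $\mathbb E[X\mid Y=1]=1/3$. The condition $\mathbb EX^2=1/3$ then forces $X=1/3$ on $\{Y=1\}$. This gives $\mathbb EX^3=5/18\ne1/4$, so $\Delta_3^*<1/4$.

By weak compactness, $\lim_q\Delta_q^*$ is the largest $\Delta$ for which some $\Delta$-admissible pair has $X$ exactly uniform. For uniform $X$ we have $\mathbb E[XY]\ge(\mathbb EY)^2/2$, with equality when $Y=\mathbf 1\{X\le t\}$. So the limit is the positive root of $(1/2+\Delta)^2/2=1/2-\Delta$, which is $\sqrt3-3/2$. $\blacksquare$
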